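# Measuring the Trust Region of the Sinkhorn Step via Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn Step updates a batch of points by transporting them to the vertices of a polytope, which is regarded as its trust region. However, the points compete for the same vertices, so many displacements inside the polytope are out of reach. We ask for the *trust radius*: the largest $r$ such that every mean-zero batch of displacements of length at most $r$ comes from a transport plan. For every centrally symmetric direction set, we show that it equals the smallest first absolute moment of a one-dimensional projection. The radii of the $d$-simplex, $d$-orthoplex and $d$-cube are exactly $1/d$, $1/d$ and $1/\sqrt{2d}$ for $d\ge2$. In probabilistic terms, a symmetric random vector dominates all centered laws on a Euclidean ball in convex order as soon as it dominates the antipodal pairs. In particular, every centered random vector of norm at most $1/\sqrt2$ is a conditional expectation of a vector of independent signs, which strengthens Szarek's inequality with no loss in the constant. The principle fails for other norms, and without symmetry its worst-case loss is exactly Jung's constant. Our plans have dimension-free entropic cost, which yields a convergence bound for every regularization strength.

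## 1 Introduction

Le et al. [1] introduced the Sinkhorn Step as a gradient-free rule for optimizing many trajectory waypoints at once. Each point probes the objective along the vertex directions of a regular polytope. An entropic optimal transport plan distributes the directions among the points, and each point moves to the average of the directions it receives. No point can leave its polytope, and [1, Appendix D] presents this property as an explicit trust region.

A trust region should also guarantee that all sufficiently short moves are available. Here this is not automatic, since every direction must receive a prescribed share of the mass. One consequence is immediate: the displacements have mean zero. The remaining restrictions couple all the points, and the convex hull of the directions does not reveal them. We therefore ask: *how long can mean-zero displacements be before the transport constraints forbid some of them?*

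An obvious obstruction comes from splitting the batch into halves and sending them in opposite directions. One might expect batches pointing in many directions to be harder, since one-dimensional tests do not characterize such transport problems in general [2]. We show that they are never harder.

Our **contribution** is threefold. *(i)* We determine the trust radius of every centrally symmetric direction set, and show that the formula needs both symmetry and the Euclidean norm. *(ii)* We deduce a sharp convex-order comparison for arbitrary symmetric random vectors, which extends the inequalities of Szarek [3] and Linhart [4]. *(iii)* We compare the polytopes of [1], show that $O(d)$ directions suffice for a nearly optimal radius, and bound the iteration complexity in terms of the radius. Proofs are in Appendices A–C, and Appendix D discusses related works.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{Id}$ for the identity matrix, and $\preceq$ for the semidefinite order. Histograms have positive entries summing to one. For histograms $p\in\mathbb R^n$ and $q\in\mathbb R^m$, the set $U(p,q)$ consists of the nonnegative matrices with row sums $p$ and column sums $q$. For $W\in U(p,q)$, let
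$$I(W)=\sum_{i,j}W_{ij}\log\frac{W_{ij}}{p_iq_j}.$$
On $U(p,q)$, this differs from the negative entropy by a constant.

**Sinkhorn Step.** A *direction set* $D$ consists of vectors $\mathbf d_1,\dots,\mathbf d_m$ spanning $\mathbb R^d$ and a histogram $q$ with $\sum_jq_j\mathbf d_j=0$. It is a *unit* direction set if all $\|\mathbf d_j\|=1$. Regular polytopes are inscribed in the unit sphere and carry uniform weights.

Given points $x_1,\dots,x_n$ with histogram $p$, a stepsize $\alpha>0$, a cost matrix $C$ and $\lambda\ge0$, the update of [1] is
$$x_i^+=x_i+\alpha s_i(W^*),\qquad s_i(W)=\frac1{p_i}\sum_jW_{ij}\mathbf d_j,\qquad W^*\in\operatorname*{argmin}_{W\in U(p,q)}\ \langle W,C\rangle+\lambda I(W).\tag{1}$$

**Convex order.** For integrable random vectors, $X\le_{\rm cx}\xi$ means that $\mathbb E\phi(X)\le\mathbb E\phi(\xi)$ for every convex $\phi:\mathbb R^d\to\mathbb R$. By Strassen's theorem [5], this holds if and only if some coupling satisfies $\mathbb E[\xi\mid X]=X$. For every plan $W$ and convex $\phi$, Jensen's inequality gives
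$$\sum_ip_i\,\phi(s_i(W))\le\sum_jq_j\,\phi(\mathbf d_j).\tag{2}$$

## 3 Trust Radius

### 3.1 Problem formulation

We call a batch $s=(s_1,\dots,s_n)$ with histogram $p$ *balanced* if $\sum_ip_is_i=0$. We call it *attainable* if $s=s(W)$ for some $W\in U(p,q)$. The column constraints force every attainable batch to be balanced.

**Definition 1 (Trust Radius).** The trust radius $\rho(D)$ is the largest $r$ such that, for every $n$ and $p$, every balanced batch with $\max_i\|s_i\|\le r$ is attainable.

We compare it with the one-dimensional quantity
$$\zeta(D)=\min_{\|u\|=1}\ \min_{c\in\mathbb R}\ \sum_jq_j\,|\langle u,\mathbf d_j\rangle-c|>0.$$
Let $u$ be a unit vector, and let the signs $\chi_i=\pm1$ satisfy $\sum_ip_i\chi_i=0$. If the antipodal batch $s_i=r\chi_iu$ is attained by $W$, then for every $c$,
$$r=\sum_{i,j}W_{ij}\,\chi_i\big(\langle u,\mathbf d_j\rangle-c\big)\le\sum_jq_j\,|\langle u,\mathbf d_j\rangle-c|.\tag{3}$$
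Hence $\rho\le\zeta$. This obstruction is already present for uniform weights and any even $n$.

### 3.2 Trust radius formula

**Assumption 1.** The direction set is symmetric: there is an involution $j\mapsto\bar j$ with $\mathbf d_{\bar j}=-\mathbf d_j$ and $q_{\bar j}=q_j$.

Under this assumption, $c=0$ is optimal in the definition of $\zeta$. Thus $\zeta$ is the inradius of the zonoid
$$Z(D)=\Big\{\sum_jq_j\theta_j\mathbf d_j:\ |\theta_j|\le1\Big\}.$$

**Theorem 1 (Main result).** *If Assumption 1 holds, then*
$$\rho(D)=\zeta(D)=\min_{\|u\|=1}\sum_jq_j\,|\langle u,\mathbf d_j\rangle|.$$
*Moreover, for $t\in[0,1]$, every balanced batch with $\max_i\|s_i\|\le t\rho(D)$ is attained by a plan $W$ with $I(W)\le2t^2$. If $t<1$, this plan has positive entries.*

For $\lambda>0$, a positive plan $W$ is the unique solution of (1) for the costs $C_{ij}=-\lambda\log W_{ij}$. Every balanced batch strictly within the radius is therefore an actual Sinkhorn Step. The bound on $I(W)$ does not depend on $d$, $m$ or $n$.

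Half of the radius is easy to obtain. One writes each $s_i$ as a point of $Z(D)$ and subtracts the batch average from its coefficients, which can double their size. To avoid this loss, we choose coefficients that are *linear* in $s_i$, so that their batch average is already zero. Such coefficients need not be uniformly bounded. We instead control their mean squares along all rows and all columns simultaneously, and show that this suffices to build a plan.

**Corollary 1 (Convex order).** *Let $\xi$ be an integrable random vector in $\mathbb R^d$ with the same law as $-\xi$, and let $r>0$. The following are equivalent.*

1. *$\mathbb E|\langle u,\xi\rangle|\ge r\|u\|$ for all $u\in\mathbb R^d$.*
2. *$X\le_{\rm cx}\xi$ for every random vector $X$ with $\mathbb EX=0$ and $\|X\|\le r$ almost surely.*

*In that case, every nonempty compact set $T$ with circumradius $R$ satisfies $\mathbb E\max_{z\in T}\langle z,\xi\rangle\ge rR$.*

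Let $\xi$ be uniform on $\{\pm1\}^d$. Szarek's inequality [3] states that condition 1 holds with $r=1/\sqrt2$, with equality at $u=e_1+e_2$. We obtain
$$\mathbb EX=0,\quad\|X\|\le1/\sqrt2\quad\Longrightarrow\quad\mathbb E\phi(X)\le\mathbb E\phi(\xi)\ \text{ for all convex }\phi,$$
and the constant is optimal for every $d\ge2$. Szarek's inequality is the case of a symmetric two-point $X$ and $\phi=|\langle u,\cdot\rangle|$. For $\xi$ uniform on the sphere, the last assertion of the corollary is Linhart's inequality [4]: segments minimize mean width for a given circumradius.

Both hypotheses behind the formula are needed.

**Proposition 1.**

*(a) Every direction set, symmetric or not, satisfies*
$$\sqrt{\tfrac{d+1}{2d}}\ \zeta(D)\le\rho(D)\le\zeta(D).$$
*In every dimension, some direction set attains the lower bound.*

*(b) There is a symmetric direction set in $\mathbb R^3$ with a balanced batch in $Z(D)$ that is not attainable.*

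Theorem 1 says that if a centered Euclidean ball lies in $Z(D)$, then all balanced batches in that ball are attainable. Part (b) shows that this fails for the norm whose unit ball is $Z(D)$.

## 4 Batch Optimization via the Trust Radius

### 4.1 Choosing the polytope

**Proposition 2.** *For $d\ge2$, the regular polytopes have the following trust radii.*

| Polytope | Directions | Inradius | Trust radius | $\rho$ at $d=14$ | $\rho$ at $d=36$ |
|---|---|---|---|---|---|
| simplex | $d+1$ | $1/d$ | $1/d$ | 0.071 | 0.028 |
| orthoplex | $2d$ | $1/\sqrt d$ | $1/d$ | 0.071 | 0.028 |
| cube | $2^d$ | $1/\sqrt d$ | $1/\sqrt{2d}$ | 0.189 | 0.118 |

The last two columns use the state dimensions of the robots in [1]. The inradius is the cosine measure of direct search [6], and describes a point that is free to choose its direction. (For the cube, [1, Lemma 1] lists $1/\sqrt2$, but the facets lie at distance $1/\sqrt d$.) Competition between points costs nothing for the simplex, a factor $\sqrt2$ for the cube, and a factor $\sqrt d$ for the orthoplex.

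A large radius does not require exponentially many directions. Let $c_d$ be the mean absolute value of one coordinate of a uniform unit vector. Then $c_d\ge\sqrt{2/(\pi d)}$, and the ratio of the two sides tends to one.

**Proposition 3.** *Every unit direction set has $\rho\le c_d$. For $\eta\in(0,1)$, some symmetric unit direction set with $2\lceil2\pi d/\eta^2\rceil$ equally weighted directions has $\rho\ge(1-\eta)c_d$.*

### 4.2 Convergence for arbitrary entropic scaling

We now take $F(X)=\sum_ip_if_i(x_i)$ and the costs $C_{ij}=f_i(x_i+\alpha\mathbf d_j)$. Definition 2 of [1] is the case of equal functions $f_i$.

**Assumption 2.** Each $f_i$ has an $L$-Lipschitz gradient, with $L>0$, and $\Delta=F(X_0)-\inf F$ is finite.

Since attainable batches are balanced, update (1) preserves the centroid. For $f_i(x)=\|x\|^2/2$, it therefore preserves the average gradient. The pointwise descent inequality in [1, Lemma 2] thus cannot hold in general, because with a nonzero centroid and small $\alpha$ it would drive $F$ to $-\infty$.

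The first-order condition for a fixed centroid is that all gradients agree. We measure its violation by
$$\sigma(X)=\min_{c\in\mathbb R^d}\sum_ip_i\,\|\nabla f_i(x_i)-c\|.$$

**Theorem 2.** *Let $D$ be a symmetric unit direction set or the regular simplex, and let Assumption 2 hold. Fix $\lambda\ge0$ and $\epsilon>0$, and take $\alpha=\rho\epsilon/(6L)$. Then $\sigma(X_k)\le\epsilon$ for some*
$$k\le\frac{12L\Delta}{\rho^2\epsilon^2}\left(1+\frac{96\lambda L}{\rho^2\epsilon^2}\right).$$

The theorem needs neither $n=m$ nor $\lambda\to0$, and a fixed $\lambda$ leaves no error floor. For $\lambda=O(\rho^2\epsilon^2/L)$, the bound is $O(d^2/\epsilon^2)$ for the simplex and the orthoplex. It is $O(d/\epsilon^2)$ for the cube and for the sets of Proposition 3 with fixed $\eta$.

### 4.3 Practical considerations

The planner in [1] rotates the polytope of point $i$ by a matrix $R_i$. This replaces $s_i$ by $R_is_i$. For every choice of rotations, the radius is therefore unchanged, while the balance condition on displacements $y_i$ becomes $\sum_ip_iR_i^\top y_i=0$.

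The polytope can also be rescaled by a metric. After a linear change of variables, Theorem 1 says that all balanced batches in a centered ellipsoid are attainable exactly when the ellipsoid lies in $Z(D)$.

**Limitations.** The trust radius is a worst-case quantity, and we make no empirical claims. Theorem 2 concerns separable smooth objectives, shared directions and exact transport solutions. We do not prove a matching lower bound on its iteration count, and we do not claim that the constant in $I(W)\le2t^2$ is optimal.

## 5 Conclusions

For symmetric directions, the hardest request one can make of a Sinkhorn Step is to pull two halves of the batch apart. This determines the trust radius exactly and reduces the design of direction sets to a Khintchine-type inequality. Beyond optimization, it turns every lower $L^1$ Khintchine inequality for a symmetric random vector into a convex-order comparison with the same constant.

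## A Theoretical Analysis & Proofs

We use the following classical factorization theorem [7, 8].

> If $P(\theta)$ is a real symmetric matrix polynomial in one variable and $P(\theta)\succeq0$ for all $\theta\in\mathbb R$, then $P(\theta)=B(\theta)^\top B(\theta)$ for some real, possibly rectangular, matrix polynomial $B$.

A *contraction* is a matrix of operator norm at most one. We also use Douglas's lemma: if $\|Yh\|\le\|Zh\|$ for all $h$, then $Y=KZ$ for a contraction $K$. Indeed, set $K(Zh)=Yh$ on the range of $Z$, and $K=0$ on its orthogonal complement.

First, we state a two-term version of this lemma.

**Lemma 1.** *If real matrices $G,A_1,A_2$ satisfy $\|Gh\|\le\|A_1h\|+\|A_2h\|$ for all $h$, then $G=K_1A_1+K_2A_2$ for some contractions $K_1,K_2$.*

*Proof.* Put $M_l=A_l^\top A_l$ and $Q=G^\top G$. For real $\theta,a,b$, Cauchy–Schwarz gives $\theta^2(a+b)^2\le(1+\theta^2)(\theta^2a^2+b^2)$. Taking $a=\|A_1h\|$ and $b=\|A_2h\|$ shows that
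$$P(\theta)=\theta^4M_1+\theta^2(M_1+M_2-Q)+M_2\succeq0\qquad\text{for all }\theta\in\mathbb R.$$
Factor $P=B^\top B$. The squares of the entries of $B$ sum to $\operatorname{tr}P$, which has degree at most four, so $B=\theta^2B_2+\theta B_1+B_0$. Comparing coefficients,
$$B_2^\top B_2=M_1,\qquad B_0^\top B_0=M_2,\qquad B_1^\top B_1+B_2^\top B_0+B_0^\top B_2=M_1+M_2-Q.$$
Hence $(B_2-B_0)^\top(B_2-B_0)=Q+B_1^\top B_1\succeq Q$. Douglas's lemma gives contractions $K,V_1,V_2$ with $G=K(B_2-B_0)$, $B_2=V_1A_1$ and $B_0=V_2A_2$. Take $K_1=KV_1$ and $K_2=-KV_2$. ∎

Next, we construct the linear coefficients.

**Lemma 2 (Key lemma).** *Let Assumption 1 hold, and let $\Gamma\succeq0$ be a $d\times d$ matrix with $\operatorname{tr}\Gamma\le1$. There are vectors $v_1,\dots,v_m\in\mathbb R^d$ with $v_{\bar j}=-v_j$ such that*
$$\text{(i) }\sum_jq_jv_j\mathbf d_j^\top=\zeta\,\mathrm{Id},\qquad\text{(ii) }\sum_jq_jv_jv_j^\top\preceq\mathrm{Id},\qquad\text{(iii) }v_j^\top\Gamma v_j\le1\ \text{ for all }j.$$

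*Proof.* Fix any histogram $\omega\in\mathbb R^m$. For $h=(u,y)\in\mathbb R^d\times\mathbb R^m$, define
$$Gh=\zeta u,\qquad(A_1h)_j=\sqrt{q_j}\,y_j,\qquad(A_2h)_j=\frac{q_j}{\sqrt{\omega_j}}\big(\langle u,\mathbf d_j\rangle-y_j\big).$$
The definition of $\zeta$, the triangle inequality, and Cauchy–Schwarz with $\sum_jq_j=\sum_j\omega_j=1$ give
$$\|Gh\|\le\sum_jq_j|y_j|+\sum_jq_j\,|\langle u,\mathbf d_j\rangle-y_j|\le\|A_1h\|+\|A_2h\|.$$
Apply Lemma 1, and let $k_j$ and $l_j$ be the columns of $K_1$ and $K_2$. For all $u$ and $y$,
$$\zeta u=\sum_j\sqrt{q_j}\,y_j\,k_j+\sum_j\frac{q_j}{\sqrt{\omega_j}}\big(\langle u,\mathbf d_j\rangle-y_j\big)\,l_j.$$
Setting $u=0$ shows that $k_j/\sqrt{q_j}=l_j/\sqrt{\omega_j}$. Call this vector $v_j$. Setting $y=0$ gives (i). Furthermore,
$$\sum_jq_jv_jv_j^\top=K_1K_1^\top\preceq\mathrm{Id},\qquad\sum_j\omega_j\,v_j^\top\Gamma v_j=\operatorname{tr}(\Gamma K_2K_2^\top)\le1.$$

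Let $\mathcal V$ be the set of families $(v_j)$ satisfying (i) and (ii). It is nonempty, compact and convex. The function $\Psi(v,\omega)=\sum_j\omega_jv_j^\top\Gamma v_j$ is continuous, convex in $v$, and linear in $\omega$. We have shown that $\min_{v\in\mathcal V}\Psi(v,\omega)\le1$ for every positive $\omega$. By continuity, this holds on the closed probability simplex. The minimax theorem now gives
$$\min_{v\in\mathcal V}\max_j\,v_j^\top\Gamma v_j=\max_\omega\min_{v\in\mathcal V}\Psi(v,\omega)\le1,$$
so some family satisfies (i)–(iii).

By symmetry of $D$, the family $(-v_{\bar j})_j$ satisfies them too. All three conditions are convex, so we may replace $v_j$ by $(v_j-v_{\bar j})/2$. ∎

**Proof of Theorem 1.** By (3), $\rho\le\zeta$. It remains to construct a plan for a balanced batch with $\|s_i\|\le t\zeta$. If $t=0$, take $W=pq^\top$. Otherwise, put $z_i=s_i/(t\zeta)$ and apply Lemma 2 to $\Gamma=\sum_ip_iz_iz_i^\top$.

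Let $a_{ij}=\langle z_i,v_j\rangle$, so that $a_{i\bar j}=-a_{ij}$. This oddness, the balance of the batch, (ii) and (iii) give, respectively,
$$\sum_jq_ja_{ij}=0,\qquad\sum_ip_ia_{ij}=0,\qquad\sum_jq_ja_{ij}^2\le1,\qquad\sum_ip_ia_{ij}^2\le1.\tag{4}$$

*Construction.* Define
$$b_{ij}=\sqrt{1-t^2+t^2a_{ij}^2},\qquad\beta_i=1-\sum_jq_jb_{ij},\qquad\gamma_j=1-\sum_ip_ib_{ij}.$$
By (4) and concavity of the square root, $\beta_i,\gamma_j\ge0$. Both are at most $\kappa=1-\sqrt{1-t^2}$. They have the same average $\delta=\sum_ip_i\beta_i=\sum_jq_j\gamma_j$.

Put $h_{ij}=\beta_i\gamma_j/\delta$ if $\delta>0$. If $\delta=0$, all $\beta_i$ and $\gamma_j$ vanish, and we put $h_{ij}=0$. The plan is
$$W_{ij}=p_iq_j\,\big(b_{ij}+ta_{ij}+h_{ij}\big).$$

*Feasibility.* We have $b_{ij}\ge t|a_{ij}|$, with strict inequality if $t<1$. Thus $W$ is nonnegative, and positive if $t<1$. Since $\sum_jq_jh_{ij}=\beta_i$ and $\sum_ip_ih_{ij}=\gamma_j$, the two identities in (4) give $W\in U(p,q)$.

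*Displacements.* The terms $b_{ij}$ and $h_{ij}$ are unchanged under $j\mapsto\bar j$, so they contribute nothing to $s_i(W)$. By the transpose of (i),
$$s_i(W)=t\sum_jq_j\,\mathbf d_j\,v_j^\top z_i=t\zeta z_i=s_i.$$

*Entropic cost.* Let $\|\cdot\|_{2}$ be the norm of $L^2(p\otimes q)$. The arrays $a$ and $b$ are orthogonal by parity, so
$$\|b+ta\|_2^2=1-t^2+2t^2\|a\|_2^2\le1+t^2.$$
Also, $\sum_ip_i\beta_i^2\le\kappa\delta$ and $\sum_jq_j\gamma_j^2\le\kappa\delta$, so $\|h\|_2\le\kappa$. Write $x=t^2$. Jensen's inequality under the probability $W$ gives
$$I(W)\le2\log\|b+ta+h\|_2\le2\log\big(1+\sqrt{1+x}-\sqrt{1-x}\big).$$
For $x\in[0,1]$,
$$\big(\sqrt{1+x}-\sqrt{1-x}\big)^2=\frac{2x^2}{1+\sqrt{1-x^2}}\le\frac{2x^2}{2-x^2}\le x^2(1+x^2)\le\Big(x+\frac{x^2}2\Big)^2.$$
Since $1+x+x^2/2\le e^x$, we conclude that $I(W)\le2t^2$. ∎

**Proof of Corollary 1.** Condition 2 implies condition 1 by taking $X=\pm ru/\|u\|$ with equal probabilities and $\phi=|\langle u,\cdot\rangle|$.

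Conversely, assume condition 1. Choose increasing finite $\sigma$-fields $\mathcal F_k$ on $\mathbb R^d$ that are invariant under $x\mapsto-x$ and together generate the Borel sets. Put
$$\xi_k=\mathbb E[\xi\mid\xi^{-1}\mathcal F_k],\qquad X_k=\mathbb E[X\mid X^{-1}\mathcal F_k].$$
Both take finitely many values. The vector $\xi_k$ is symmetric, and $X_k$ is centered with $\|X_k\|\le r$. By martingale convergence, $X_k\to X$ almost surely and $r_k:=r-\mathbb E\|\xi-\xi_k\|\to r$.

For large $k$, the law of $\xi_k$ is a symmetric direction set with $\zeta\ge r_k>0$. For convex $\phi$, Theorem 1, inequality (2) and conditional Jensen give
$$\mathbb E\phi\big((r_k/r)X_k\big)\le\mathbb E\phi(\xi_k)\le\mathbb E\phi(\xi).$$
Bounded convergence proves condition 2.

For the last assertion, translate $T$ so that its circumcenter is the origin. This does not change $\mathbb E\max_{z\in T}\langle z,\xi\rangle$, and we may assume $R>0$. The circumcenter lies in the convex hull of the points of $T$ at distance $R$. Hence there is a centered random point $Y\in T$ with $\|Y\|=R$. Apply condition 2 to $X=rY/R$ and $\phi=\max_{z\in T}\langle z,\cdot\rangle$, noting that $\phi(X)\ge\langle Y,X\rangle=rR$. ∎

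## B The Role Of Symmetry And Of The Euclidean Norm

Let $w_1,\dots,w_{d+1}$ be the vertices of the regular simplex. They satisfy $\sum_jw_j=0$, $\langle w_i,w_j\rangle=-1/d$ for $i\ne j$, and $\frac1{d+1}\sum_jw_jw_j^\top=\mathrm{Id}/d$.

**Proof of Proposition 1(a).** The upper bound is (3). For the lower bound, put $J=\sqrt{2d/(d+1)}$. Fix $p$ and vectors $g_1,\dots,g_n$, and let
$$V=\max_{W\in U(p,q)}\sum_ip_i\langle g_i,s_i(W)\rangle.$$
Linear programming duality gives numbers $a_i,\psi_j$ such that
$$y_{ij}:=a_i+\psi_j-\langle g_i,\mathbf d_j\rangle\ge0,\qquad\sum_jq_j\psi_j=0,\qquad\sum_ip_ia_i=V.$$
Then $a_i=\sum_jq_jy_{ij}\ge0$. By the definition of $\zeta$,
$$\zeta\|g_i-g_l\|\le\sum_jq_j\,|y_{ij}-y_{lj}|\le a_i+a_l.\tag{5}$$

We claim that some $c\in\mathbb R^d$ satisfies $\zeta\|g_i-c\|\le Ja_i$ for all $i$. This is the weighted form of Jung's theorem (cf. [9]), and we recall its proof. By increasing the $a_i$ slightly and passing to the limit, we may assume that they are positive. Let $c$ minimize $\tau=\max_i\zeta\|g_i-c\|/a_i$. By optimality and Carathéodory's theorem, $c=\sum_i\theta_ig_i$ is a convex combination of at most $d+1$ points attaining the maximum.

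Put $S=\sum_i\theta_ia_i^2$ and $M=\sum_i\theta_ia_i$. Using (5), then $\sum_i\theta_i^2a_i^2\ge M^2/(d+1)$ and $M^2\le S$, we get
$$2\tau^2S=\zeta^2\sum_{i\ne l}\theta_i\theta_l\|g_i-g_l\|^2\le2S+2M^2-4\sum_i\theta_i^2a_i^2\le\frac{4d}{d+1}S.$$
Thus $\tau\le J$, as claimed.

Every balanced batch with $\|s_i\|\le\zeta/J$ now satisfies
$$\sum_ip_i\langle g_i,s_i\rangle=\sum_ip_i\langle g_i-c,s_i\rangle\le\sum_ip_ia_i=V.$$
This holds for all $(g_i)$, and the attainable batches form a compact convex set. By separation, the batch is attainable.

For sharpness, give weight $1/2$ to the zero vector and weight $1/(2d+2)$ to each $w_j$. Zero is then a median of every projection. For a unit vector $u$, the numbers $y_j=\langle u,w_j\rangle$ sum to zero, so $\sum_j|y_j|\ge(2\sum_jy_j^2)^{1/2}=\sqrt{2(d+1)/d}$. Therefore $\zeta\ge1/\sqrt{2d(d+1)}$.

If the uniformly weighted batch $s_i=-rw_i$ is attained by $W$, then
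$$r=\sum_{i,j}W_{ij}\langle-w_i,\mathbf d_j\rangle\le\frac1{2d},$$
because half of the mass goes to zero and $\langle-w_i,w_j\rangle\le1/d$. Hence $\rho\le1/(2d)\le\zeta/J$. ∎

**Proof of Proposition 1(b).** Let $\mathbf 1=(1,1,1)$. Give weight $1/16$ to each vector of $\{\pm1\}^3$, and weight $1/4$ to each of $\pm2\cdot\mathbf 1$.

Choosing $\theta_j=\operatorname{sign}\langle e_i,\mathbf d_j\rangle$ shows that $s_i=\mathbf 1+e_i/2$ lies in $Z(D)$ for $i=1,2,3$. Choosing $\theta_j=-\operatorname{sign}\langle\mathbf 1,\mathbf d_j\rangle$ shows that $s_4=-\frac54\mathbf 1$ lies in $Z(D)$. This batch is balanced for $p=(5,5,5,14)/29$.

For the convex function $\phi(x)=\max\{0,x_1-1,x_2-1,x_3-1\}$, however,
$$\sum_ip_i\phi(s_i)=\frac{15}{58}>\frac14=\sum_jq_j\phi(\mathbf d_j).$$
By (2), the batch is not attainable. ∎

## C Polytope Radii And Convergence

**Proof of Proposition 2.** For the orthoplex, Theorem 1 gives $\rho=\min_{\|u\|=1}\frac1d\sum_k|u_k|=1/d$. The cube has directions $\{\pm1\}^d/\sqrt d$, so Theorem 1 and Szarek's inequality give $\rho=1/\sqrt{2d}$.

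For the simplex, (3) with $u=w_1$ and $c=-1/d$ gives $\rho\le1/d$. Conversely, a balanced batch with $\|s_i\|\le t/d$, where $t\le1$, is attained by
$$W_{ij}=\frac{p_i}{d+1}\big(1+d\langle s_i,w_j\rangle\big).$$
Using $\log x\le x-1$, we also get $I(W)\le d\sum_ip_i\|s_i\|^2\le t^2/d$. In particular, the entropic bound of Theorem 1 holds for the simplex as well. ∎

**Proof of Proposition 3.** Averaging (3), with $c=0$, over uniform $u$ gives $\rho\le c_d$.

For existence, we use the standard random embedding of Euclidean space into $\ell_1$ (cf. [10]). Let $N=\lceil2\pi d/\eta^2\rceil$, and draw independent uniform unit vectors $\xi_1,\dots,\xi_N$ and independent uniform signs $\chi_1,\dots,\chi_N$. Symmetrization and the contraction principle for the 1-Lipschitz function $|\cdot|$ [11] give
$$\mathbb E\sup_{\|u\|=1}\Big(c_d-\frac1N\sum_k|\langle u,\xi_k\rangle|\Big)\le\frac2N\,\mathbb E\Big\|\sum_k\chi_k\xi_k\Big\|\le\frac2{\sqrt N}\le\eta c_d.$$
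Some realization of $\{\pm\xi_k\}$ therefore has $\zeta\ge(1-\eta)c_d$, and Theorem 1 applies. ∎

**Proof of Theorem 2.** Consider one step from $X$. Write $g_i=\nabla f_i(x_i)$, $\sigma=\sigma(X)$, $W^0=pq^\top$, and
$$\ell(W)=\sum_ip_i\langle g_i,s_i(W)\rangle,\qquad\tau(W)=\frac12\sum_{i,j}|W_{ij}-W^0_{ij}|\in[0,1].$$
Pinsker's inequality states that $I(W)\ge2\tau(W)^2$.

*Comparison plans.* Let $c$ attain the minimum defining $\sigma$. Its optimality condition gives vectors $z_i$ with $\|z_i\|\le1$, $\sum_ip_iz_i=0$ and $\langle g_i-c,z_i\rangle=\|g_i-c\|$. For $t\in[0,1]$, apply Theorem 1, or the simplex construction above, to the batch $(-t\rho z_i)_i$. We obtain a plan $W^t$ with
$$\ell(W^t)=-t\rho\sigma,\qquad I(W^t)\le2t^2,\qquad\tau(W^t)\le t.$$

*Curvature.* By smoothness, $C_{ij}=f_i(x_i)+\alpha\langle g_i,\mathbf d_j\rangle+E_{ij}$ with $|E_{ij}|\le L\alpha^2/2$. Hence $|\langle W-W^0,E\rangle|\le L\alpha^2\tau(W)$.

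Since the directions are unit vectors and $s(W^0)=0$, we also have $\sum_ip_i\|s_i(W)\|^2\le\sum_ip_i\|s_i(W)\|\le2\tau(W)$. With $\tau_*=\tau(W^*)$, smoothness then gives
$$F(X^+)-F(X)\le\alpha\ell(W^*)+L\alpha^2\tau_*.$$

*Descent.* Comparing the values of $W^*$ and $W^t$ in (1) yields
$$\alpha\ell(W^*)-L\alpha^2\tau_*+2\lambda\tau_*^2\le-t\alpha\rho\sigma+L\alpha^2t+2\lambda t^2.$$
Let $\Phi(y)=\max_{t\in[0,1]}(ty-2\lambda t^2)$. Combining the last two displays and optimizing over $t$,
$$F(X^+)-F(X)\le\Phi(2L\alpha^2)-\Phi(\alpha\rho\sigma-L\alpha^2).$$
The function $\Phi$ is nondecreasing and convex with $\Phi(0)=0$, so it is superadditive on $[0,\infty)$. If $\sigma>\epsilon$, the objective therefore decreases by at least $\Phi(y)$, where
$$y=\alpha\rho\epsilon-3L\alpha^2=\frac{\rho^2\epsilon^2}{12L}.$$
The choice $t=y/(y+4\lambda)$ gives $\Phi(y)\ge y^2/(y+8\lambda)$. At most $\Delta(y+8\lambda)/y^2$ such steps can precede the first iterate with $\sigma\le\epsilon$, which is the stated bound. ∎

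## D Related Works

**Transport-based direct search.** The update rule, the three polytope families and the trust-region interpretation are due to Le et al. [1], who bound the step from above. The later PolyStep analysis [12] establishes descent and stationarity results for the softmax variant, in which the column constraint is removed. The trust radius plays the role of the cosine measure [6] when that constraint is kept.

**Comparison in convex order.** Projection tests do not determine the multivariate convex order, even for radial laws [2]. They can do so up to universal constants for special reference laws. This was shown by van Handel [13] for Gaussian vectors, by Zhao for log-concave vectors (see [14, Theorem 1.2]), and by Bednorz and Martynek [14] for Rademacher series, with constant $64\sqrt3$. Zhang [15] found the sharp Gaussian constant in dimension one under a Laplace-transform hypothesis.

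These theorems allow unbounded dominated vectors, which ours does not. In exchange, Corollary 1 has constant one, in every dimension and for every symmetric reference law. Its Gaussian case is also accessible through the Maurey–Pisier inequality [16], and we do not claim that case as new. In the Rademacher case, Szarek's scalar inequality is an input to our result.

**Maximal correlation and factorization.** Santambrogio [17, Proposition 3.2] uses the same quantity $\zeta$. He bounds the maximal correlation with a centered, absolutely continuous law from below by $\zeta/(2d)$ times its first moment. For discrete laws, averaging (5) over $i$ and $l$ replaces this coefficient by $\zeta/2$. Under symmetry, Theorem 1 is dual to the bound with the optimal coefficient $\zeta$ when the moment is taken about a geometric median.

Lemma 1 is closely related to inner ellipsoidal estimates for a sum of two ellipsoids [18] and to exact interpolation of Hilbert couples [19], and we claim no novelty for it. The new step is its use to obtain the simultaneous row and column bounds (4) and to turn them into a transport plan.
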